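# Mass-lumped elliptic optimal control with a budget of N point sources: a polynomial-time approximation scheme in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mass lumping turns the control of a tracking problem for the Poisson equation into a family of point sources at the mesh vertices. We study the nonconvex problem in which at most $N$ of these sources may be active. The domain is a convex polyhedron in $\mathbb R^3$, the state is discretized by linear finite elements on a quasi-uniform mesh, and the regularization parameter is a fixed multiple of $h^4$. For every fixed $\varepsilon>0$, we compute in polynomially many arithmetic operations a control with at most $N$ sources whose cost is within a factor $1+\varepsilon$ of the global minimum. This holds for every $N$ and every target in $L_2$, without separation or sign conditions. Smaller regularization parameters, including zero, are covered up to an arbitrarily small absolute tolerance. The degree of the polynomial grows rapidly as $\varepsilon\to0$, so the result concerns complexity and is not yet a practical solver.

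## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron, let $y_d\in L_2(\Omega)$ be a target, and let $\|\cdot\|$ denote the $L_2(\Omega)$ norm. The distributed tracking problem is to minimize $\|y-y_d\|^2+\varrho\|u\|^2$ subject to
$$
-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
$$
Langer, Löscher, Steinbach and Yang [15] discretize it by linear finite elements and replace the mass matrix $M_h$ in the control term by its lumped version $D_h=\operatorname{diag}(m_x)$. With the stiffness matrix $K_h$, this gives the system
$$
(\varrho K_hD_h^{-1}K_h+M_h)\,\mathbf y=\mathbf y_{dh}. \tag{1}
$$
For $\varrho=h^4$, they prove that lumping preserves the order of the tracking error, and they solve (1) by nested iteration in optimal complexity. The iteration ends when the accuracy suffices or the control becomes too expensive; see also [16]. Their adaptive experiments reach a given accuracy with far fewer vertices than uniform refinement.

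Lumping gives the number of vertices a physical meaning. The entries of $\nu=D_h\mathbf u=K_h\mathbf y$ are the strengths of point sources at the $n$ interior vertices. If $S_h\nu$ denotes the finite element state generated by $\sum_x\nu_x\delta_x$, then (1) is the optimality condition for
$$
J(\nu)=\|S_h\nu-y_d\|^2+\varrho\sum_x\nu_x^2/m_x .
$$
Thus each vertex is an actuator. The balance between accuracy and expense then leads to the actuator placement problem
$$
J_N=\min\{J(\nu):\ \#\operatorname{supp}\nu\le N\},\qquad 1\le N\le n. \tag{2}
$$

In optimal control, (2) is usually replaced by a convex problem with an $L_1$ or measure norm [4, 20]. This promotes sparsity, but gives no comparison with $J_N$. Nonlinear approximation by shifts of a fundamental solution [8] and greedy kernel methods [12] provide convergence rates on smoothness classes, rather than a comparison with the optimum for the given target.

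Algebraically, (2) is a sparse least squares problem. For general matrices, it is NP-hard to approximate its residual within any factor [18], and hardness results persist when many extra columns are allowed [9]. The exponent in the running time of the $(1+\varepsilon)$-approximation in [13] grows with $N$. The guarantees for greedy and local search methods in [7, 11] depend on restricted eigenvalues. These degenerate in (2), because the states of neighboring sources become parallel as $h\to0$. For a related selection problem, an approximation scheme is known on graphs of bounded treewidth [17], which excludes our meshes. We know of no polynomial-time method for (2) that respects the budget $N$ and guarantees a fixed factor for all targets.

In this paper, we construct such a method for every factor $1+\varepsilon$. On quasi-uniform meshes with $\varrho=h^4$, it returns a control $\mu$ with
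$$
\#\operatorname{supp}\mu\le N,\qquad J(\mu)\le(1+\varepsilon)J_N
$$
after a number of arithmetic operations that is polynomial in $n$. The degree depends on $\varepsilon$, the domain and the mesh constants, but not on $N$ or $y_d$.

The combinatorial outline comes from local search for clustering. The repeated use of sphere separators and the balancing of the resulting pieces follow Bandyapadhyay and Varadarajan [1], who build on [2, 6]. That argument needs $(1+\varepsilon)N$ centers. For clustering, the excess was removed in [5, 10]. From Cohen-Addad, Klein and Mathieu [5] we take the idea of deleting a few optimal centers that have no isolated partner in the current solution.

Two further difficulties arise in (2). First, sources have signs and interact over the whole domain, and localizing a state creates new sources. In Section 2, we lump these onto few vertices and obtain a stable splitting, in the sense of domain decomposition [21], with a constant arbitrarily close to one. Second, almost all optimal sources may be indispensable, so that no vertices can be spared to separate them. In Section 3, we move all such sources simultaneously by solving a convex quadratic program and rounding its solution. Section 4 transfers the result to the exact state equation with sources at arbitrary positions.

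## 2 Mass-Lumping and Stable Splitting

Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform tetrahedral mesh of $\Omega$ with largest element diameter $h$. Its interior vertices are called *nodes*. They form the set $\mathcal N$, with $n=\#\mathcal N\ge2$. We write $\varphi_x$ for the hat function of a vertex $x$, $\omega_x$ for its support, and $I_h$ for nodal interpolation. We put
$$
V_h=\operatorname{span}\{\varphi_x:x\in\mathcal N\},\qquad m_x=\int_\Omega\varphi_x,\qquad K_{x\xi}=(\nabla\varphi_x,\nabla\varphi_\xi).
$$
Throughout, we assume
$$
0\le\varrho\le\Gamma h^4
$$
with a fixed $\Gamma>0$. The constants $c,C>0$ depend only on $\Omega$, $\Gamma$ and the constants of shape regularity and quasi-uniformity. In particular, $\varrho/m_x\le Ch$ and $|K_{x\xi}|\le Ch$. Nodes have distance at least $ch$ from each other and from $\partial\Omega$.

A *control* is a vector $\lambda\in\mathbb R^{\mathcal N}$, identified with the measure $\sum_x\lambda_x\delta_x$. The points of its support are its *sources*, and $|\lambda|$ is its Euclidean norm. Its state $S_h\lambda\in V_h$ satisfies $(\nabla S_h\lambda,\nabla q)=\langle\lambda,q\rangle$ for all $q\in V_h$. With $\|\cdot\|_U$ denoting the norm of $L_2(U\cap\Omega)$, we define a measure $E_\lambda$ and a Hilbert norm by
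$$
E_\lambda(U)=\|S_h\lambda\|_U^2+\varrho\sum_{x\in\mathcal N\cap U}\lambda_x^2/m_x,\qquad \|\lambda\|_\varrho^2=E_\lambda(\Omega).
$$
The quadratic part of $J$ is $\|\cdot\|_\varrho^2$, and
$$
|J(\lambda)^{1/2}-J(\lambda')^{1/2}|\le\|\lambda-\lambda'\|_\varrho\le J(\lambda)^{1/2}+J(\lambda')^{1/2}. \tag{3}
$$
An inverse inequality gives
$$
h^{1/2}|\lambda_x|\le C\|S_h\lambda\|_{\omega_x}. \tag{4}
$$

Let $Z=H^2(\Omega)\cap H_0^1(\Omega)$. By convexity, $-\Delta:Z\to L_2(\Omega)$ is an isomorphism [14]. Moreover, $Z$ embeds into $C^{0,1/2}(\overline\Omega)$ and $W^{1,6}(\Omega)$. The exact state $S\lambda\in L_2(\Omega)$ of a measure $\lambda$ is defined by $(S\lambda,-\Delta z)=\langle\lambda,z\rangle$ for all $z\in Z$. We use the standard interpolation, inverse and $L_2$ error estimates for linear elements [3].

**Lemma 1.** *Every control satisfies $\|S\lambda-S_h\lambda\|\le C_0h^{1/2}|\lambda|$, with $C_0$ independent of $\Gamma$. Consequently,*
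$$
\|\lambda\|_\varrho\le C\sup_{0\ne z\in Z}\frac{\langle\lambda,z\rangle}{\|z\|_{H^2(\Omega)}}+Ch^{1/2}|\lambda|, \tag{5}
$$
*and, for all nodes $x,\xi$,*
$$
\|\delta_x-\delta_\xi\|_\varrho^2\le C|x-\xi|,\qquad \|\delta_x\|_\varrho^2\le C\operatorname{dist}(x,\partial\Omega). \tag{6}
$$

*Proof.* Let $z\in Z$, and let $z_h\in V_h$ be its Ritz projection. Then
$$
(S\lambda-S_h\lambda,-\Delta z)=\langle\lambda,I_hz-z_h\rangle\le C|\lambda|\,h^{-3/2}\|I_hz-z_h\|\le C_0h^{1/2}|\lambda|\,\|\Delta z\|.
$$
This proves the first assertion, and hence (5). Estimate (6) follows from (5) and the embedding into $C^{0,1/2}(\overline\Omega)$. ∎

Next we describe the sources that are created when a state is multiplied by a cut-off function. For $\psi\in C^2(\overline\Omega)$, a node $x$ and a continuous function $z$, put
$$
T_x^\psi z=\sum_\xi K_{x\xi}\,(\psi(x)-\psi(\xi))\,z(\xi),
$$
where $\xi$ runs over all vertices, including those on $\partial\Omega$. This expression is linear in $\psi$ and vanishes if $\psi$ is constant on $\omega_x$.

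**Lemma 2.** *Let $v=S_h\lambda$, and define the control $g$ by $g_x=-T_x^\psi v$. Then $I_h(\psi v)=S_h(\psi\lambda+g)$. If $z=0$ on $\partial\Omega$, or if $\psi$ is constant on every element touching $\partial\Omega$, then*
$$
\langle g,z\rangle=\sum_{x\in\mathcal N}v(x)\,T_x^\psi z. \tag{7}
$$
*If $|\nabla\psi|\le C/r$ and $|D^2\psi|\le C/r^2$ on $\omega_x$, then*
$$
|v(x)\,T_x^\psi z|\le C\|v\|_{\omega_x}\big(r^{-2}\|I_hz\|_{\omega_x}+r^{-1}\|\nabla I_hz\|_{\omega_x}\big), \tag{8}
$$
$$
h^{1/2}|g_x|+\|I_h(\psi v)-\psi v\|_{\omega_x}\le C\,\frac hr\,\|v\|_{\omega_x}. \tag{9}
$$

*Proof.* The first identity follows from $\lambda_x=\sum_\xi K_{x\xi}v(\xi)$. Identity (7) follows from the symmetry of $K_{x\xi}$, since the terms with boundary vertices vanish under either hypothesis.

The row of $K$ belonging to a node annihilates affine functions. Taylor's formula therefore gives
$$
\Big|\sum_\xi K_{x\xi}\psi(\xi)\Big|\le Ch^3r^{-2}. \tag{10}
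$$
Furthermore,
$$
T_x^\psi z=-z(x)\sum_\xi K_{x\xi}\psi(\xi)+\sum_\xi K_{x\xi}(\psi(x)-\psi(\xi))(z(\xi)-z(x)).
$$
The last sum is bounded by $Ch^3r^{-1}\max_{\omega_x}|\nabla I_hz|$. Inverse inequalities now yield (8). They also yield (9), because $\psi$ varies by at most $Ch/r$ on $\omega_x$. ∎

The following lemma concerns an isolated cluster of sources. Its second part bounds the global norm of the mass-free part of the cluster by the local energy, with a constant close to one. This is where the dimension three is essential.

**Lemma 3.** *Let $x$ be a node with $B(x,s)\subset\Omega$, and let $0<\eta\le1/4$. Suppose that all sources of $\lambda$ in $B(x,s)$ lie in $\overline B(x,\eta s)$. Put*
$$
a=\sum_{\xi\in B(x,s)}\lambda_\xi,\qquad \lambda^x=\sum_{\xi\in B(x,s)}\lambda_\xi(\delta_\xi-\delta_x).
$$

*(i) We have $s\,a^2\le C\|S_h\lambda\|_{B(x,s+2h)}^2$.*

*(ii) For each $\theta>0$ there is $\eta_0(\theta)>0$, independent of $h,x,s,\lambda$, such that $\eta\le\eta_0(\theta)$ implies*
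$$
\|\lambda^x\|_\varrho^2\le(1+\theta)\,E_\lambda(B(x,s)).
$$

*Proof.* Let $v=S_h\lambda$.

(i) If $s<h$, the ball contains boundedly many nodes, and (4) suffices. Otherwise take a smooth cut-off $\chi$ that equals one on $\overline B(x,s/4)$, is supported in $B(x,s/2)$, and satisfies $|D^2\chi|\le Cs^{-2}$. By (10),
$$
|a|=|(\nabla v,\nabla I_h\chi)|\le Ch^3s^{-2}\sum_{\xi\in\mathcal N\cap B(x,s/2+h)}|v(\xi)|\le Cs^{-1/2}\|v\|_{B(x,s+2h)}.
$$

(ii) We may assume $\lambda^x\ne0$. Then $\overline B(x,\eta s)$ contains a second node, so $h\le C\eta s$. Fix an integer $L$, and take $\eta$ so small that $8^{-L}s\ge\max\{\eta s,2h\}$. Put $E=E_\lambda(B(x,s))$.

The annuli $B(x,8r)\setminus B(x,r)$ with $r=8^{-j}s$, $1\le j\le L$, are disjoint. Hence one of them, denoted by $\mathcal A$, satisfies $\|v\|_{\mathcal A}^2\le E/L$. For this $r$, choose a cut-off $0\le\chi\le1$ that equals one on $B(x,3r)$, is supported in $B(x,6r)$, and has the derivative bounds of Lemma 2. Every patch on which $\chi$ is not constant lies in $\mathcal A$.

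Let $g$ be the control from Lemma 2 for $\psi=\chi$. The function $\sum_{\xi\in\mathcal N}\varphi_\xi$ equals one on the support of $I_h(\chi v)$. Testing the state equation with it shows that $\chi\lambda+g$ has total mass zero, that is, $a=-\langle g,1\rangle$. For $z\in Z$, (7) and (8) therefore give
$$
\langle g+a\delta_x,z\rangle=\langle g,z-z(x)\rangle\le C\|v\|_{\mathcal A}\big(r^{-2}\|I_hz-z(x)\|_{\mathcal A}+r^{-1}\|\nabla I_hz\|_{\mathcal A}\big).
$$
The Hölder embedding gives $\|I_hz-z(x)\|_{\mathcal A}\le Cr^2\|z\|_{H^2(\Omega)}$. Moreover,
$$
\|\nabla I_hz\|_{\mathcal A}\le Cr\|\nabla z\|_{L_6(\Omega)}+Ch\|z\|_{H^2(\Omega)}\le Cr\|z\|_{H^2(\Omega)}.
$$
Using (7) and (8) with $z=1$, we also obtain $|a|\le Cr^{-1/2}\|v\|_{\mathcal A}$. Thus (5) and (9) imply
$$
\|g+a\delta_x\|_\varrho\le C\|v\|_{\mathcal A}.
$$
On the other hand, $S_h(\chi\lambda+g)=I_h(\chi v)$ and (9) imply $\|\chi\lambda+g\|_\varrho\le E^{1/2}+C\|v\|_{\mathcal A}$. Since $\lambda^x=(\chi\lambda+g)-(g+a\delta_x)$, we conclude that
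$$
\|\lambda^x\|_\varrho\le(1+CL^{-1/2})E^{1/2}.
$$
It remains to choose $L$ sufficiently large. ∎

We now split a control into pieces, each of which involves only boundedly many points of a given set $Y$. The control may have arbitrarily many sources outside $Y$. These do not enter the count of additional nodes.

**Lemma 4.** *For $\theta,\delta\in(0,1/4]$ there is an integer $k_0$, independent of $h$, with the following property. For every $Y\subset\mathcal N$ and every control $\nu$, there exist*

- *an index set $\mathcal I$ with $\#\mathcal I\le\max\{1,\#Y\}$,*
- *smooth functions $\psi_i\ge0$ with $\sum_{i\in\mathcal I}\psi_i=1$ on $\overline\Omega$,*
- *disjoint sets $Y_i$ with union $Y$,*
- *sets $W_i\subset\mathcal N$ and controls $w_i$ supported in $W_i$, with $\sum_iw_i=0$,*

*such that:*

*(a) $\#Y_i+\#W_i\le k_0$ and $\sum_i\#W_i\le\delta\,\#Y$. On $Y\setminus W_i$, the function $\psi_i$ is the indicator of $Y_i$.*

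*(b) $\sum_i|\nabla\psi_i|\le C/\operatorname{dist}(\cdot,Y)$.*

*(c) For every partition of $\mathcal I$ into groups $G$, with $\psi_G=\sum_{i\in G}\psi_i$ and $w_G=\sum_{i\in G}w_i$,*
$$
\sum_G\|\psi_G\nu+w_G\|_\varrho^2\le\int\sum_G\psi_G^2\,dE_\nu+C\theta\|\nu\|_\varrho^2. \tag{11}
$$

*The constants $C$ do not depend on $\theta$ or $\delta$.*

*Proof.* Let $H=20C_1h/\theta$, where the constant $C_1\ge2$ is fixed in Step 3. If $Y$ is empty or $H>\operatorname{diam}\Omega$, then $\#Y\le C\theta^{-3}$. In this case one piece with $\psi_1=1$ and $W_1=\emptyset$ suffices. We assume that neither case occurs.

*Step 1: a covering.* The function $r(p)=\max\{\operatorname{dist}(p,Y),H\}/20$ has Lipschitz constant $1/20$. Choose a maximal family of points $p_j\in\overline\Omega$ such that the balls $B(p_j,r_j/3)$, with $r_j=r(p_j)$, are disjoint. By maximality, the balls $B(p_j,0.7r_j)$ cover $\overline\Omega$.

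Put $U_j=B(p_j,r_j)$, and call $j$ and $l$ neighbors if $2U_j\cap2U_l\ne\emptyset$. The radii of neighbors differ by a factor of at most $11/9$, so each index has boundedly many neighbors. Hence there is a smooth nonnegative partition of unity $(\phi_j)$ on $\overline\Omega$, subordinate to $(U_j)$, with $|\nabla\phi_j|\le C/r_j$ and $|D^2\phi_j|\le C/r_j^2$.

Assign to each node $x$ an index $j(x)$ with $x\in U_{j(x)}$. Then $\omega_x\subset2U_{j(x)}$. Call the indices $j(y)$, $y\in Y$, *occupied*. An occupied index has $r_j=H/20$, so at most $C\theta^{-3}$ nodes are assigned to it.

*Step 2: division into classes.* Let $M$ be a large integer. We remove classes of indices one after another. Let $\mathcal R$ be the set of remaining indices. Call $j\in\mathcal R$ a *terminal* if it is occupied or has a neighbor outside $\mathcal R$.

We first observe:

(∗) For every $j\in\mathcal R$ there is a terminal $l$ with $|p_l-p_j|\le Cr_j$.

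Indeed, the segment from $p_j$ to a nearest point $y\in Y$ lies in $\overline\Omega$, has length at most $20r_j$, and satisfies $r\le r_j$ along its length. The balls $U_l$ meeting it have radii at most $2r_j$, and they contain a chain of neighbors from $j$ to $j(y)$. This chain either leaves $\mathcal R$ or ends at an occupied index in $\mathcal R$. In both cases it contains a terminal.

If there are at most $M$ terminals, we take $\mathcal R$ as the last class. Otherwise, let $\overline B(p,R)$ be a smallest ball containing the centers of at least $M$ terminals. Every ball of radius $R/2$ contains fewer than $M$ such centers. Hence any fixed multiple of $\overline B(p,R)$ contains at most $CM$. Since two terminal centers are at most $2R$ apart, one of the corresponding radii is at most $3R$. Therefore $r\le4R$ on $\overline B(p,2R)$.

For $t\in[R,2R]$, let $\mathcal S(t)$ consist of those $j\in\mathcal R$ that have a neighbor $l\in\mathcal R$ such that exactly one of $p_j,p_l$ lies in $\overline B(p,t)$. Such an index satisfies
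$$
r_j\le5R,\qquad \big||p_j-p|-t\big|\le5r_j.
$$
Consider the indices in $\bigcup_t\mathcal S(t)$ with $s/2<r_j\le s$, where $s\le5R$. Their number is at most $C(R/s)^3$ by comparison of volumes. It is also at most $CM$ by (∗), because each terminal is within distance $Cs$ of only boundedly many of their centers. Consequently,
$$
\frac1R\int_R^{2R}\#\mathcal S(t)\,dt\le C\sum_{s=5R\,2^{-i},\ i\ge0}\frac sR\min\{M,(R/s)^3\}\le CM^{2/3}.
$$
Choose $t$ with $\#\mathcal S(t)\le CM^{2/3}$, and remove the class $\{j\in\mathcal R:|p_j-p|\le t\}$. It contains between $M$ and $CM$ terminals, and all new terminals belong to $\mathcal S(t)$. For large $M$, the number of terminals thus drops by at least $M/2$. There are at most $2\#Y/M$ such steps, and hence at most $\#Y$ classes.

Let $\mathcal I$ label the classes. Let $\psi_i$ be the sum of the $\phi_j$ in class $i$, and let $Y_i$ consist of those $y\in Y$ for which $j(y)$ is in class $i$. Property (b) follows from the bounds on $\nabla\phi_j$.

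For $G\subset\mathcal I$, let $\partial G$ be the set of indices $j$ such that $j$ and its neighbors include both a member and a nonmember of the classes in $G$. We abbreviate $\partial\{i\}$ to $\partial i$. If $j\notin\partial G$, then $\psi_G$ is constant on $2U_j\cap\overline\Omega$. It equals one if the class of $j$ is in $G$, and zero otherwise.

Two neighbors from different classes both belong to $\mathcal S(t)$ in the step at which the first of them is removed. The other one is a terminal from then on. It follows that
$$
\#\partial i\le CM,\qquad \sum_i\#\partial i\le CM^{-1/3}\#Y,\qquad \#Y_i\le C\theta^{-3}M. \tag{12}
$$

*Step 3: lumping.* Put $\ell_j=\theta r_j\ge C_1h$. Using a cubic grid, divide the nodes assigned to $j$ into at most $C\theta^{-3}$ cells $Q$ of diameter at most $\ell_j$. Let $O_Q$ be the intersection of $\Omega$ with the ball of radius $2\ell_j$ about a node of $Q$. These convex sets have bounded overlap, and the closure of $O_Q$ contains $\omega_Q=\bigcup_{x\in Q}\omega_x$.

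By convexity of $\Omega$, the set $O_Q$ contains a ball of radius $c\ell_j$. For sufficiently large $C_1$, it therefore contains four nodes spanning a tetrahedron of inradius at least $c\ell_j$. Let $P_Qz$ be the affine interpolant of $z$ at these four nodes. The Bramble–Hilbert lemma on $O_Q$ and the interpolation estimate for $I_h$ give
$$
\|I_h(z-P_Qz)\|_{\omega_Q}+\ell_j\|\nabla I_h(z-P_Qz)\|_{\omega_Q}\le C\ell_j^2\,|z|_{H^2(O_Q)}. \tag{13}
$$
With $v=S_h\nu$, define the control $w_i$ by
$$
\langle w_i,z\rangle=\sum_Q\sum_{x\in Q}v(x)\,T_x^{\psi_i}(P_Qz).
$$
Then $\sum_iw_i=0$, and only cells belonging to indices in $\partial i$ contribute to $w_i$. Let $W_i$ consist of the interpolation nodes of these cells and of all $y\in Y$ with $j(y)\in\partial i$. Then $\#W_i\le C\theta^{-3}\#\partial i$. By (12), property (a) holds for sufficiently large $M=M(\theta,\delta)$.

*Step 4: stability.* Fix a group $G$. Let $g_G$ be the control from Lemma 2 for $\nu$ and $\psi_G$, and put $e_G^2=\sum_{j\in\partial G}\|v\|_{2U_j}^2$. From (7), (8) and (13), we obtain
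$$
|\langle g_G-w_G,z\rangle|\le C\theta e_G\|z\|_{H^2(\Omega)}\qquad\text{for }z\in Z.
$$
Applying (8) to the barycentric coordinates of the tetrahedron shows that each of the four weights contributed by $Q$ to $w_G$ has modulus at most $C\theta\ell_j^{-1/2}\|v\|_{\omega_Q}$. Each node serves only boundedly many cells. Together with (9), this gives
$$
h^{1/2}|w_G|+h^{1/2}|g_G|+\|I_h(\psi_Gv)-\psi_Gv\|\le C\theta e_G.
$$
By (5), it follows that $\|g_G-w_G\|_\varrho\le C\theta e_G$. Since $S_h(\psi_G\nu+g_G)=I_h(\psi_Gv)$, we arrive at
$$
\|\psi_G\nu+w_G\|_\varrho\le\Big(\int\psi_G^2\,dE_\nu\Big)^{1/2}+C\theta e_G.
$$
For any partition into groups, each index belongs to boundedly many sets $\partial G$. Hence $\sum_Ge_G^2\le C\|v\|^2$. Squaring, summing and using $\sum_G\psi_G^2\le1$ proves (11). ∎

## 3 Exchange Iteration

The iteration has three parameters: $\theta\in(0,1/4]$, a positive number $\eta\le\min\{1/4,\eta_0(\theta)\}$, and an integer $k$.

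Let $\mu$ be the current control, with support $X$ and $\#X\le N$. For $x\in X$, put
$$
R_x=\tfrac13\operatorname{dist}\big(x,(X\setminus\{x\})\cup\partial\Omega\big),
$$
$$
B_x=B(x,R_x),\qquad b_x=B(x,\theta R_x),\qquad \mathcal C_x=\mathcal N\cap\overline B(x,\eta\theta R_x).
$$
The balls $B_x$ are disjoint and contained in $\Omega$.

An *exchange* is a pair of sets $A\subset X$ and $F\subset\mathcal N$ such that
$$
\#A\le k,\qquad \#F\le k,\qquad \#X-\#A+\#F\le N,\qquad F\cap B_x=\emptyset\ \text{ for }x\in X\setminus A.
$$
The sources in $A$ are removed, and the nodes in $F$ receive sources of arbitrary strength. Each remaining source $x$ is allowed to spread over $\mathcal C_x$. More precisely, a control $\lambda$ is *feasible* for the exchange if it is supported in $F\cup\bigcup_{x\in X\setminus A}\mathcal C_x$ and, for every $x\in X\setminus A$,
$$
\lambda_\xi/\mu_x\ge0\quad(\xi\in\mathcal C_x),\qquad \sum_{\xi\in\mathcal C_x}\lambda_\xi/\mu_x\le1+2\theta. \tag{14}
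$$
With $\lambda^x=\sum_{\xi\in\mathcal C_x}\lambda_\xi(\delta_\xi-\delta_x)$, we define
$$
\pi_x(\lambda)=(1+2\theta)\mu_x\sum_{\xi\in\mathcal C_x}\lambda_\xi\|\delta_\xi-\delta_x\|_\varrho^2-\|\lambda^x\|_\varrho^2,
$$
$$
\Phi_{A,F}(\lambda)=J(\lambda)+2\theta\|\lambda-\mu\|_\varrho^2+\sum_{x\in X\setminus A}\pi_x(\lambda). \tag{15}
$$
The term $\pi_x$ pays for concentrating a spread source at one node again. It is concave, but the whole functional is convex.

**Lemma 5.** *For every exchange, the following statements hold.*

*(i) On the controls supported in $F\cup\bigcup_{x\in X\setminus A}\mathcal C_x$, the quadratic part of $\Phi_{A,F}$ lies between $\theta\|\cdot\|_\varrho^2$ and $(1+2\theta)\|\cdot\|_\varrho^2$.*

*(ii) From any feasible $\lambda$ one can compute, in polynomially many operations, a control $\mu'$ with at most $N$ sources and $J(\mu')\le\Phi_{A,F}(\lambda)$.*

*Proof.* (i) The quadratic part is $(1+2\theta)\|\lambda\|_\varrho^2-\sum_x\|\lambda^x\|_\varrho^2$. Lemma 3(ii), applied in the disjoint balls $b_x$, bounds the sum by $(1+\theta)\|\lambda\|_\varrho^2$.

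(ii) We use randomized rounding and the method of conditional expectations [19]. Put $a_x=\sum_{\xi\in\mathcal C_x}\lambda_\xi$. If $a_x=0$, then $\lambda$ vanishes on $\mathcal C_x$. Otherwise, replace its part on $\mathcal C_x$ by $a_x\delta_\xi$, where $\xi$ is chosen with probability $\lambda_\xi/a_x$, independently for each $x$.

The resulting random control $\mu'$ has at most $N$ sources and mean $\lambda$. By independence and (14),
$$
\mathbb E\,J(\mu')=J(\lambda)+\sum_x\Big(a_x\sum_{\xi\in\mathcal C_x}\lambda_\xi\|\delta_\xi-\delta_x\|_\varrho^2-\|\lambda^x\|_\varrho^2\Big)\le\Phi_{A,F}(\lambda).
$$
The same formula evaluates the conditional expectation after some of the choices have been fixed. We fix them one at a time so that this expectation never increases. ∎

To analyze the iteration, we compare $\mu$ with another control $\tilde\mu$. We say that $x\in X$ is *matched by* $\tilde\mu$ if $B_x$ contains exactly one source $\tilde x$ of $\tilde\mu$, and
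$$
\tilde x\in\mathcal C_x,\qquad |\tilde\mu_{\tilde x}-\mu_x|\le\theta|\mu_x|.
$$
Let $Y(\mu,\tilde\mu)$ be the set of all sources of $\mu$ or $\tilde\mu$ that lie outside the balls $B_x$ of the matched $x$. The next lemma frees a number of sources proportional to the size of this set.

**Lemma 6.** *There is $\kappa=\kappa(\theta,\eta)\in(0,1/2]$, independent of $h$ and $N$, with the following property. If $\mu$ and $\mu^*$ have at most $N$ sources each, then there is a control $\tilde\mu$ with*
$$
\|\tilde\mu-\mu^*\|_\varrho\le\theta\|\mu^*-\mu\|_\varrho,\qquad \#\operatorname{supp}\tilde\mu+\lfloor\kappa\,\#Y(\mu,\tilde\mu)\rfloor\le N. \tag{16}
$$

*Proof.* Let $X^*=\operatorname{supp}\mu^*$ and $f=N-\#X^*$. For $\xi\in X^*$, define $R_\xi^*$ and the disjoint balls $B_\xi^*$ as above, with $X^*$ in place of $X$. Put $\eta'=\eta\theta/6$. We call $\xi$ *loose* in either of the following cases:

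1. The ball $\overline B(\xi,\eta'R_\xi^*)$ contains no point of $X$.
2. This ball contains a point $x\in X$, no other point of $X$ lies in $B_\xi^*$, and $|\mu_\xi^*-\mu_x|>\theta|\mu_x|$.

Let $q$ be the number of loose points.

*Counting the matched sources.* There are $N-f-q$ points of $X^*$ that are not loose, and each of their balls $B_\xi^*$ meets $X$. Since $\#X\le N$, at most $f+q$ of these balls contain two or more points of $X$. Hence at least $N-2(f+q)$ of them contain exactly one point $x$.

For such a pair, $R_x\ge(1-\eta')R_\xi^*/3\ge R_\xi^*/6$. Thus $\xi\in\mathcal C_x$, and also $|\mu_\xi^*-\mu_x|\le\theta|\mu_x|$. Therefore $x$ is matched by $\mu^*$ unless $B_x$ contains a second point of $X^*$. The balls $B_x$ are disjoint and $\#X^*\le N$, so this happens for at most $2(f+q)$ pairs. At least $N-4(f+q)$ sources are thus matched by $\mu^*$.

*Removing loose sources.* Apply Lemma 3(i) to $\mu^*-\mu$ at a loose point $\xi$. In the first case, take $s=\eta'R_\xi^*$. In the second, take $s=R_\xi^*$ and use $|\mu_\xi^*|\le(1+1/\theta)|\mu_\xi^*-\mu_x|$. In both cases,
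$$
(\mu_\xi^*)^2R_\xi^*\le C(\theta,\eta)\,\|S_h(\mu^*-\mu)\|_{B(\xi,R_\xi^*+2h)}^2.
$$
The enlarged balls have bounded overlap, because the $B_\xi^*$ are disjoint and have radii at least $ch$.

Let $\xi'$ be a point of $(X^*\setminus\{\xi\})\cup\partial\Omega$ nearest to $\xi$. Put $d_\xi=\mu_\xi^*(\delta_{\xi'}-\delta_\xi)$, where $\delta_{\xi'}$ is omitted if $\xi'\in\partial\Omega$. Adding $d_\xi$ to $\mu^*$ removes the source $\xi$. By (6),
$$
\sum_{\xi\text{ loose}}\|d_\xi\|_\varrho^2\le C_*\|\mu^*-\mu\|_\varrho^2,\qquad C_*=C_*(\theta,\eta)\ge1.
$$

Join $\xi$ to $\xi'$ whenever both are loose. Every subgraph of the resulting graph has at most as many edges as vertices, and hence a vertex of degree at most two. The graph is therefore three-colorable, and it has an independent set with at least $q/3$ elements.

Put $\kappa_0=\theta^2/(6C_*)$ and $q_0=\lfloor\kappa_0q\rfloor$. Let $P$ consist of the $2q_0$ elements of the independent set with the smallest $\|d_\xi\|_\varrho$. Then
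$$
\sum_{\xi\in P}\|d_\xi\|_\varrho^2\le6\kappa_0C_*\|\mu^*-\mu\|_\varrho^2=\theta^2\|\mu^*-\mu\|_\varrho^2.
$$
Averaging over all choices of signs shows that there are $t_\xi\in\{-1,1\}$ with
$$
\Big\|\sum_{\xi\in P}t_\xi d_\xi\Big\|_\varrho^2\le\sum_{\xi\in P}\|d_\xi\|_\varrho^2.
$$
After reversing all signs if necessary, at least $q_0$ of them are positive. Set $\tilde\mu=\mu^*+\sum_{\xi\in P}t_\xi d_\xi$. This control satisfies the first inequality in (16) and is supported in $X^*$. Since $P$ is independent, it vanishes at every $\xi\in P$ with $t_\xi=1$. Hence it has at most $N-f-q_0$ sources.

Finally, $\tilde\mu$ differs from $\mu^*$ at no more than $4q_0\le q$ nodes. It therefore matches at least $N-5(f+q)$ sources of $\mu$, and $\#Y(\mu,\tilde\mu)\le10(f+q)$. With $\kappa=\kappa_0/10$, we obtain $\lfloor\kappa\,\#Y(\mu,\tilde\mu)\rfloor\le f+q_0$. ∎

We can now show that an exchange of bounded size makes progress whenever the current control is not nearly optimal.

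**Theorem 1.** *Under the assumptions of Section 2, let $0<\varepsilon\le1$. There are parameters $\theta,\eta,k$, depending only on $\varepsilon$, $\Omega$, $\Gamma$ and the mesh constants, with the following property. If $\mu$ has at most $N$ sources and $J(\mu)>(1+\varepsilon)J_N$, then some exchange $(A,F)$ has a feasible control $\lambda$ with*
$$
\Phi_{A,F}(\lambda)\le\Big(1-\frac{\varepsilon}{8N}\Big)J(\mu).
$$

*Proof.* Let $\mu^*$ solve (2), and let $\tilde\mu$ be given by Lemma 6. Put
$$
\tilde X=\operatorname{supp}\tilde\mu,\qquad Y=Y(\mu,\tilde\mu),\qquad \nu=\tilde\mu-\mu.
$$
By (3) and (16),
$$
\|\nu\|_\varrho^2\le16J(\mu),\qquad J(\tilde\mu)\le J_N+8\theta J(\mu). \tag{17}
$$
We apply Lemma 4 to $Y$ and $\nu$, with $\delta=\kappa/2$.

*Step 1: groups that respect the budget.* Put
$$
\alpha_i=\#(\tilde X\cap Y_i)-\#(X\cap Y_i)+2\#W_i,
$$
so that $|\alpha_i|\le2k_0$. The sets $X$ and $\tilde X$ have equally many points outside $Y$. The integer $2\sum_i\#W_i$ is at most $\lfloor\kappa\#Y\rfloor$. Thus (16) gives $\sum_i\alpha_i\le N-\#X$. Append $N-\#X$ entries equal to $-1$ to the list of the $\alpha_i$, so that its total is nonpositive.

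This list can be divided into groups of at most $4k_0$ entries, each with nonpositive sum. To see this, pick a positive entry whenever the running sum is nonpositive, and a negative entry otherwise. A negative entry is available when needed because the total is nonpositive. All running sums lie in $(-2k_0,2k_0]$. Within $4k_0$ picks, one of two things happens:

- A running sum repeats. We remove the intervening entries, which sum to zero, as a group and start again.
- A positive entry is needed, but none remains. The picked entries form a group, and all others form singletons.

After discarding the appended entries, we have a partition of $\mathcal I$ into at most $2N$ nonempty groups $G$ with
$$
\#G\le4k_0,\qquad \sum_{i\in G}\alpha_i\le N-\#X. \tag{18}
$$
Let $Y_G$ and $W_G$ be the unions of the corresponding $Y_i$ and $W_i$. Put
$$
\nu_G=\psi_G\nu+w_G,\qquad \lambda_G=\mu+\nu_G=(1-\psi_G)\mu+\psi_G\tilde\mu+w_G.
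$$
Then $\sum_G\nu_G=\nu$.

*Step 2: each $\lambda_G$ is feasible for an exchange.* Define
$$
F_0=(\tilde X\cap Y_G)\cup W_G,\qquad A=(X\cap Y_G)\cup\{x\in X:B_x\cap F_0\ne\emptyset\},
$$
$$
F=F_0\cup(A\setminus Y_G)\cup\{\tilde x:\ x\in A\text{ is matched}\}.
$$
Both $A$ and $F$ have at most $k:=12k_0^2$ elements. The set $F$ avoids $B_x$ for $x\in X\setminus A$, because the balls $B_x$ are disjoint. The ball of a matched source does not meet $Y$. Hence a matched source belongs to $A$ only if its ball meets $W_G$, and there are at most $\#W_G$ such sources. Consequently,
$$
\#F-\#A\le\#(\tilde X\cap Y_G)-\#(X\cap Y_G)+2\#W_G\le N-\#X
$$
by (18). Thus $(A,F)$ is an exchange.

By Lemma 4(a), $\lambda_G$ equals $\tilde\mu$ on $Y_G\setminus W_G$, and it equals $\mu$ on $Y\setminus(Y_G\cup W_G)$. Every source of $\lambda_G$ outside $F$ therefore lies in a ball $B_x$ with $x\in X\setminus A$. The restriction of $\lambda_G$ to such a ball is
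$$
\begin{cases}
\mu_x\delta_x&\text{if }x\text{ is not matched},\\[1mm]
(1-\psi_G(x))\,\mu_x\delta_x+\psi_G(\tilde x)\,\tilde\mu_{\tilde x}\delta_{\tilde x}&\text{if }x\text{ is matched}.
\end{cases} \tag{19}
$$
The sign conditions in (14) hold in both cases. If $x$ is matched, Lemma 4(b) gives
$$
\sum_i|\nabla\psi_i|\le C/R_x\qquad\text{on }b_x. \tag{20}
$$
Hence $|\psi_G(x)-\psi_G(\tilde x)|\le C\eta\theta$, and the mass in (19), divided by $\mu_x$, is at most $1+\theta+C\eta\theta$. We take $\eta$ so small that also $C\eta\le1$. Then $\lambda_G$ is feasible. We write $\Phi_G$ for its value in (15).

*Step 3: the cost of rounding.* For an unmatched $x\in X\setminus A$, we have $\pi_x(\lambda_G)=0$. For a matched $x$, put $\nu^x=\tilde\mu_{\tilde x}(\delta_{\tilde x}-\delta_x)$. Since $(1+2\theta)/(1-\theta)\le1+4\theta$, formula (19) gives, whenever $x\notin A$,
$$
\pi_x(\lambda_G)\le\big((1+4\theta)\psi_G(\tilde x)-\psi_G(\tilde x)^2\big)\|\nu^x\|_\varrho^2.
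$$
The right-hand side is nonnegative for every $G$. With $\Psi=1-\sum_G\psi_G^2\in[0,1]$, its sum over all groups is $(\Psi(\tilde x)+4\theta)\|\nu^x\|_\varrho^2$.

Lemma 3(ii) gives $\|\nu^x\|_\varrho^2\le(1+\theta)E_\nu(b_x)$. By (20), the function $\Psi$ varies by at most $C\theta$ on $b_x$. Since these balls are disjoint, the total $\Pi$ of all terms $\pi_x$ in all the $\Phi_G$ satisfies
$$
\Pi\le\int\Big(1-\sum_G\psi_G^2\Big)\,dE_\nu+C\theta\|\nu\|_\varrho^2. \tag{21}
$$

*Step 4: summation.* The integrals in (11) and (21) add up to $\|\nu\|_\varrho^2$. Therefore
$$
(1+2\theta)\sum_G\|\nu_G\|_\varrho^2+\Pi\le(1+C\theta)\|\nu\|_\varrho^2.
$$
The map $\lambda\mapsto J(\mu+\lambda)-J(\mu)-\|\lambda\|_\varrho^2$ is linear, and $\sum_G\nu_G=\nu$. Using (17), we conclude that
$$
\begin{aligned}
\sum_G(\Phi_G-J(\mu))&=J(\tilde\mu)-J(\mu)-\|\nu\|_\varrho^2+(1+2\theta)\sum_G\|\nu_G\|_\varrho^2+\Pi\\
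&\le J_N-J(\mu)+C\theta J(\mu)\\
&\le-\Big(\frac\varepsilon2-C\theta\Big)J(\mu).
\end{aligned}
$$
Here $C$ is independent of $\theta,\eta,\kappa$ and $k_0$. We may thus first choose $\theta\le\min\{1/4,\varepsilon/(4C)\}$, and then $\eta,\kappa,k_0,k$ in this order. The sum is then at most $-\varepsilon J(\mu)/4$. It has at most $2N$ terms, so one of them is at most $-\varepsilon J(\mu)/(8N)$. ∎

The *exchange iteration* uses these parameters and a tolerance $\tau\in(0,1)$. Starting from $\mu=0$, it repeats the following steps.

1. Stop if $J(\mu)\le\tau\|y_d\|^2$.
2. For every exchange $(A,F)$, minimize $\Phi_{A,F}$ over the feasible controls up to an error $\varepsilon J(\mu)/(16N)$. Round the result as in Lemma 5(ii).
3. Let $\mu'$ be the rounded control with the smallest cost. If $J(\mu')\le(1-\varepsilon/(16N))J(\mu)$, replace $\mu$ by $\mu'$. Otherwise stop.

**Theorem 2.** *Let $\Omega\subset\mathbb R^3$ be a bounded convex polyhedron, let $\mathcal T_h$ be conforming, shape-regular and quasi-uniform with $n\ge2$ nodes, and let $0\le\varrho\le\Gamma h^4$. For each $\varepsilon\in(0,1]$ there is an exponent $\beta$, depending only on $\varepsilon$, $\Omega$, $\Gamma$ and the mesh constants, such that the following statements hold for all $y_d\in L_2(\Omega)$ and $1\le N\le n$.*

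*(i) The exchange iteration returns a control $\mu$ with at most $N$ sources and*
$$
J(\mu)\le\max\{(1+\varepsilon)J_N,\ \tau\|y_d\|^2\}.
$$
*Given the mesh, the load vector of $y_d$ and $\|y_d\|$, it needs at most $n^\beta(1+\ln\tau^{-1})^2$ operations in exact real arithmetic.*

*(ii) If $\varrho=\Gamma h^4$, in particular if $\varrho=h^4$, then a control with*
$$
\#\operatorname{supp}\mu\le N,\qquad J(\mu)\le(1+\varepsilon)J_N
$$
*is obtained in at most $n^\beta$ operations.*

*Proof.* (i) By Theorem 1 and Lemma 5(ii), the iteration cannot stop in Step 3 while $J(\mu)>(1+\varepsilon)J_N$. This proves the bound on the cost. Since $J(0)=\|y_d\|^2$, at most $1+16N\varepsilon^{-1}\ln\tau^{-1}$ updates are accepted. In each pass there are at most $(n+1)^{2k}$ exchanges.

It remains to bound the work for one quadratic program. From (4) and (6), we have
$$
ch|\lambda|^2\le\|\lambda\|_\varrho^2\le Cn|\lambda|^2,
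$$
and $h^{-3}\le Cn$. By Lemma 5(i), the Hessian of $\Phi_{A,F}$ is positive definite, with a condition number polynomial in $n$. The feasible set is a product of lines and simplices, so the Euclidean projection onto it can be computed by sorting.

The restriction of $\mu$ to $X\setminus A$ is a feasible starting point. Since $\|\mu\|_\varrho\le2\|y_d\|$ by (3), its value is at most a polynomial in $n$ times $\|y_d\|^2$. The minimum is nonnegative by Lemma 5(ii), and the permitted error is at least $\varepsilon\tau\|y_d\|^2/(16N)$. The projected gradient method converges linearly and reaches this accuracy within a polynomial in $n$ times $1+\ln\tau^{-1}$ operations.

(ii) Friedrichs' inequality and the equivalence of $M_h$ and $D_h$ give $\|S_h\lambda\|^2\le C\sum_x\lambda_x^2/m_x$. Hence every control satisfies
$$
\|y_d\|^2\le(1+C/\varrho)\,J(\lambda).
$$
Thus $J_N\ge ch^4\|y_d\|^2$. The assertion follows from (i) with $\tau=ch^4$, after increasing $\beta$. ∎

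**Remark 1.** For $\varrho=\Gamma h^4$, one may prescribe an attainable cost $J_0$ instead of the budget. Run the iteration for $N=1,2,\ldots$ and stop as soon as $J(\mu)\le(1+\varepsilon)J_0$. The result uses no more sources than any nonzero control with cost at most $J_0$.

## 4 The Exact State Equation

In an application, the computed sources act through the differential equation, and competing sources need not lie at vertices. The scaling $\varrho\sim h^4$ has precisely the order needed to pass to this setting.

**Theorem 3.** *Let $\Omega$ and $\mathcal T_h$ be as in Theorem 2, and let $0<\varepsilon\le1$. For every $y_d\in L_2(\Omega)$ and $1\le N\le n$, one can compute a control $\mu$ with at most $N$ sources such that*
$$
\|S\mu-y_d\|\le(1+\varepsilon)\Big\|S\sum_{j=1}^Nc_j\delta_{x_j}-y_d\Big\|+C_\varepsilon h^{1/2}\sum_{j=1}^N|c_j|
$$
*for all $x_1,\dots,x_N\in\Omega$ and $c_1,\dots,c_N\in\mathbb R$. The number of arithmetic operations is polynomial in $n$. Its degree and $C_\varepsilon$ depend only on $\varepsilon$, $\Omega$ and the mesh constants.*

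*Proof.* Let $\varrho=\Gamma h^4$. By Lemma 1 and $m_x\le Ch^3$,
$$
\|S\lambda-S_h\lambda\|^2\le\frac{C_2}{\Gamma}\,\varrho\sum_x\lambda_x^2/m_x,
$$
with $C_2$ independent of $\Gamma$. Choose $\Gamma=C_2/\varepsilon$. The triangle and Cauchy–Schwarz inequalities give $\|S\lambda-y_d\|^2\le(1+\varepsilon)J(\lambda)$. The control from Theorem 2(ii) therefore satisfies
$$
\|S\mu-y_d\|\le(1+\varepsilon)J_N^{1/2}.
$$

Every point of $\Omega$ is within distance $Ch$ of a node. Moving each $x_j$ to such a node gives a control $\lambda$ with at most $N$ sources and $|\lambda|\le\sum_j|c_j|$. By the Hölder embedding, this changes the exact state by at most $Ch^{1/2}\sum_j|c_j|$ in $L_2(\Omega)$. Finally, Lemma 1 gives
$$
J_N^{1/2}\le J(\lambda)^{1/2}\le\|S\lambda-y_d\|+C_\varepsilon h^{1/2}|\lambda|.
$$
Combining these estimates proves the assertion. ∎

Let $\sigma_N$ be the infimum of the exact tracking error over all choices of $N$ positions and strengths. For fixed $N$ and meshes with uniform constants, the controls $\mu_h$ of Theorem 3 satisfy
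$$
\sigma_N\le\limsup_{h\to0}\|S\mu_h-y_d\|\le(1+\varepsilon)\sigma_N. \tag{22}
$$
This does not require the infimum to be attained.

**Remark 2.** The experiments in [15] use $\Omega=(0,1)^3$ and the indicator of $(1/4,3/4)^3$ as target. The adaptive rate observed there corresponds to $N^{-1/4}$ in the number of vertices. This is also the order of $\sigma_N$, as the following elementary argument shows.

For the lower bound, center $2N$ disjoint balls of radius $r=cN^{-1/2}$ on one face of the inner cube, away from its edges. At least $N$ of them contain no source, so the state is harmonic there. The $L_2$ distance of the indicator of a half-ball from the harmonic functions on the ball is $cr^{3/2}$. Thus $\sigma_N^2\ge cNr^3\ge cN^{-1/2}$.

For the upper bound, mollify $y_d$ at a small scale $r$ to obtain $y_r$, and put $u=-\Delta y_r$. Then $\|y_r-y_d\|+r^2\|u\|\le Cr^{1/2}$. On a uniform mesh of size $r$, the lumped control $\lambda_x=(u,\varphi_x)$ has $O(r^{-2})$ sources. For $z\in Z$,
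$$
(y_r-S\lambda,-\Delta z)=(u,z-I_rz)\le Cr^{1/2}\|\Delta z\|.
$$
Hence $\sigma_N\le CN^{-1/4}$. No placement of point sources can therefore improve the observed rate, and (22) attains the optimal error itself up to the factor $1+\varepsilon$.

## 5 Conclusions and Outlook

Mass lumping identifies the discrete control with a system of point actuators. For the Poisson equation on convex polyhedra in three dimensions, with quasi-uniform meshes and $\varrho=h^4$, we have shown that the globally optimal use of $N$ such actuators can be approximated within any fixed factor $1+\varepsilon$ in polynomial time. The budget is never exceeded, and the target is an arbitrary function in $L_2(\Omega)$. The decisive estimate is the combination of (11) and (21): the energy saved where the cut-off functions overlap pays for rounding the spread sources.

For fixed $\Gamma$, the proof gives exchanges of size $\exp(O(\varepsilon^{-2}))$. Their enumeration is not practical, and we report no numerical experiments. We do not know whether the degree of the polynomial can be made independent of $\varepsilon$.

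The two-dimensional case is not covered, because the analogues of (6) and Lemma 3(ii) would need the false embedding of $H^2$ into the Lipschitz functions. Nonconvex domains, regularization parameters with $\varrho/h^4\to\infty$, and bounds on the source strengths also remain open.
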